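# Rank and accuracy limits of one-step mixed precision refinement for CP tensor approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices and tree tensor formats, one step of iterative refinement improves a low-rank approximation from accuracy $u$ to accuracy $u^2$, using a correction of at most twice the rank computed with unit roundoff $u$. We show that this fails in the canonical polyadic (CP) format, and we identify the law that replaces it. We work in the standard worst-case model of rounding, with tensors of order $d\ge3$ that have $r$ orthonormal, incoherent factors in each mode. If $N(\tau)$ counts the normalized singular values above $\tau$, a correction of rank
$$N(u)+N(u^{1/2})+\dots+N(u^{1/d})$$
gives error $O(ru^2)$. This rank is optimal up to a factor $7$ and a change of accuracy that is polynomial in $r$ for fixed $d$. For exponentially decaying singular values, the optimal rank is asymptotic to $N(u)\ln d$ as $u\to0$ and then $d\to\infty$. For a fixed tensor, the best error with a correction of rank $R<dr$ is of order $u^{2-1/(\lfloor R/r\rfloor+1)}$. We also treat actual floating-point numbers. For the residual left by rounding the factors of a large random tensor of rank $r$, the best correction with $2r$ terms and floating-point factors has relative error of order exactly $u^{4/5}$.

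**Key words.** Low-rank approximations, CP decomposition, mixed precision algorithms, iterative refinement, lower bounds, border rank.

**AMS subject classifications.** 65F55, 65G50, 15A69, 68Q17

## 1. Introduction

Low-rank approximations (LRA) make large matrices and tensors affordable to store, and low precision arithmetic makes them faster to compute. Baboulin, Kaya, Mary, and Robeyns [1] show how to recover the accuracy that is lost in this way. They approximate $X$ in low precision, form the residual $E$ in high precision, and add a low precision LRA of $E$.

Their method is efficient for two reasons. A stable kernel approximates $E$ with relative error $O(u)$, and the numerical rank of $E$ is at most twice that of $X$ [1, (2.1) and (2.24)]. The method is formulated for arbitrary decompositions, and is applied to matrices and to the Tucker, tensor-train, and hierarchical Tucker formats.

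The main format missing from this list is the CP format, a sum of rank-one terms, for which mixed precision kernels have been proposed by Yang et al. [11]. The rank bound survives there, since a difference of two tensors of rank $r$ has rank at most $2r$. However, the residual produced by rounding is, to first order, a sum of tensors of the form
$$y\otimes x\otimes\dots\otimes x+x\otimes y\otimes\dots\otimes x+\dots+x\otimes x\otimes\dots\otimes y. \tag{1.1}$$
This is the standard example of ill-posed CP approximation, studied by de Silva and Lim [5]. Two terms approximate it well only if they are large and nearly cancel, which amplifies their rounding errors. Refinement thus creates a degenerate input for its own kernel, even when $X$ is perfectly conditioned.

Several earlier works quantify such cancellation. Bini, Lotti, and Romani [3] balance truncation against rounding in approximate bilinear algorithms. Beylkin and Mohlenkamp [2] approximate sums like (1.1) by finite differences, and our upper bound uses their idea. For tensors of border rank two and larger rank, Hackbusch [8] proves that a two-term approximation with error $\varphi$ has terms of size at least of order $\varphi^{-1/2}$. Liu [10] shows that, for a fixed bilinear map and a fixed number of products, the best error under relative perturbations is governed by a piecewise linear exponent, and evaluates it for particular maps.

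Refinement raises a further question. Its residual contains one copy of (1.1) for each singular value, at many different scales, and a rank-one term may serve several copies at once. Our main tool is a direct sum inequality that limits this sharing (Proposition 3.3). Its proof combines the substitution method of algebraic complexity [4] with maximum volume pivoting [6]. A charging argument keeps the large copies from drowning the small ones in amplified error.

In section 2 we define the model and construct a correction, and in section 3 we prove the lower bound. Section 4 gives sharp consequences for two singular value distributions. These three sections concern one refinement step, orthonormal incoherent factors, and worst-case rounding errors. Section 5 shows that rank $2r$ also fails with actual floating-point numbers, whatever the algorithm. Section 6 concludes.

### 1.1. Notations

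Tensors lie in $\mathbb R^{n\times\dots\times n}$ and have order $d\ge3$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The low precision has unit roundoff $u\in(0,1)$, and the high precision is taken to be exact.

A CP representation $F=\sum_{j=1}^R v_j^{(1)}\otimes\dots\otimes v_j^{(d)}$ is denoted by the same letter as its value. Following the standard model [9, sect. 2.2], a *rounding* $\widehat F$ of $F$ multiplies each entry of each vector $v_j^{(i)}$ by its own factor in $[1-u,1+u]$.

In sections 2 to 4,
$$X=\sum_{l=1}^r\lambda_l\,x_l^{(1)}\otimes\dots\otimes x_l^{(d)},\qquad 1=\lambda_1\ge\dots\ge\lambda_r>0, \tag{1.2}$$
where each $U_i=[x_1^{(i)},\dots,x_r^{(i)}]$ has orthonormal columns. The $\lambda_l$ are the singular values of every unfolding of $X$. We set
$$N(\tau)=\#\{l:\lambda_l>\tau\},\qquad \Phi(\varepsilon)=\sum_{p=1}^d N(\varepsilon u^{1/p-2}).$$

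## 2. One step of refinement in the CP format

We let both kernels compute exactly and round only their outputs. The first kernel chooses $F$ with at most $R_0$ terms, where $R_0\ge r$ is given. The second sees $X$ and $\widehat F$, and chooses a correction $G$ with at most $R$ terms. The best error that can be guaranteed is
$$\eta(R)=\inf_F\ \sup_{\widehat F}\ \inf_G\ \sup_{\widehat G}\ \|X-\widehat F-\widehat G\|.$$
A lower bound on $\eta$ limits any error analysis in the standard model, for any kernels whose outputs are rounded. A final recompression at the target accuracy, as in [1], changes the result only by the order of that accuracy, so we omit it.

The construction uses real difference formulas. For $2\le m\le d$, let $t_1,\dots,t_m$ be the reciprocals of $1,2,\dots,m-1$ and $-m(m-1)/2$. There are weights $\omega_j$ such that
$$\sum_{j=1}^m\omega_j\,q(t_j)=q'(0)\quad\text{whenever }\deg q\le m. \tag{2.1}$$
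Indeed, Lagrange interpolation gives weights that work up to degree $m-1$. For $q(t)=\prod_j(t-t_j)$ both sides vanish, because $\sum_j1/t_j=0$.

**Theorem 2.1.** *Let $X$ be as in (1.2) and let $u^2\le\varepsilon\le u$. Then $\eta(\Phi(\varepsilon))\le c_d\,r\varepsilon$, where $c_d$ depends only on $d$.*

*Proof.* We treat each term of $X$ separately and drop the index $l$. Let $m$ be the number of $p\le d$ with $\lambda>\varepsilon u^{1/p-2}$. These numbers sum to $\Phi(\varepsilon)$, so it suffices to obtain error $O(\varepsilon)$ with $m$ correction terms.

Put $c=\varepsilon/u$. The first kernel outputs $\mu\,x^{(1)}\otimes\dots\otimes x^{(d)}$, where $\mu=\lambda-c>0$ if $m=1$ and $\mu=\lambda$ otherwise. Its rounding is $\mu P(u)$, where
$$P(t)=\bigotimes_{i=1}^d(x^{(i)}+ty^{(i)})=\sum_{k=0}^d t^kP_k,\qquad\|y^{(i)}\|\le1.$$
With $h=u\mu/c$, the residual is $(\lambda-\mu)P_0-chP_1+O(u^2)$. We have $h\le1$. If $m<d$, the definition of $m$ also gives $h^{m+1}\le u$. There are three cases.

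- If $m=0$, the residual is already $O(\varepsilon)$.
- If $m=1$, we use $cP(-h)=cP_0-chP_1+O(ch^2)$.
- If $m\ge2$, we use $-c\sum_j\omega_jP(ht_j)$. By (2.1) this equals $-chP_1+O(ch^{m+1})$, with no remainder if $m=d$.

In each case the remaining error is $O(cu+u^2)=O(\varepsilon)$. Every correction term has norm $O(c)$, so rounding it also adds $O(\varepsilon)$. ∎

For $\varepsilon=u^2$, each singular value receives one correction term for each of the thresholds $u,u^{1/2},\dots,u^{1/d}$ that it exceeds. We next bound what can be gained by treating the singular values together.

## 3. Lower bounds on the rank of the correction

Rounding a coordinate vector does not change its direction, so some incoherence is needed. We assume that
$$\text{every row of every }U_i\text{ has squared norm at most }\frac1{2(r+R_0)}. \tag{3.1}$$
This holds, for example, for normalized Hadamard columns with $n\ge2r(r+R_0)$.

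### 3.1. Structure of the residual

Let $e_1,\dots,e_r,e'_1,\dots,e'_r$ be the standard basis of $\mathbb R^{2r}$, and set
$$W_l=\sum_{i=1}^d e_l^{\otimes(i-1)}\otimes e'_l\otimes e_l^{\otimes(d-i)}.$$
Let $\Pi$ be the orthogonal projector on $(\mathbb R^{2r})^{\otimes d}$ that sets to zero the entries with no primed index. We will study inequalities of the form
$$\Big\|\,\Pi\sum_{j=1}^R w_j^{(1)}\otimes\dots\otimes w_j^{(d)}-\sum_{l=1}^r\sigma_lW_l\Big\|\le\delta,\qquad\|w_j^{(i)}\|\le1. \tag{3.2}$$

**Lemma 3.1.** *Assume (1.2), (3.1), $u^2\le\varepsilon\le u$, and $\eta(R)<\varepsilon$. Then (3.2) has a solution with*
$$\sigma_l=2^{-d/2}u^2\lambda_l/\varepsilon,\qquad\delta=2^{d+3}\sqrt r\,u.$$

*Proof.* Fix $F$ that guarantees an error below $\varepsilon$. First take $\widehat F=F$, and let $G_0$ be the corresponding correction. Both $G_0$ and $(1+u)G_0$ are roundings of $G_0$, so $\|G_0\|\le2\varepsilon/u$. Hence
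$$\|X-F\|\le3\varepsilon/u,\qquad\|F\|\le\sqrt r+3. \tag{3.3}$$

Let $H_i$ be the span of the mode-$i$ vectors of $X$ and $F$, and let $\mathcal P_i$ be the orthogonal projector onto it. For a diagonal matrix $D_i$ of independent random signs, (3.1) gives
$$\mathbb E\|\mathcal P_iD_iU_i\|^2\le\frac{\dim H_i}{2(r+R_0)}\le\frac12.$$
Fix $D_i$ with $\|\mathcal P_iD_iU_i\|^2\le1/2$. Then $Y_i=(I-\mathcal P_i)D_iU_i$ satisfies $Y_i^TY_i\succeq I/2$. Define $T_iv=(U_i^Tv,\,-Y_i^+v)\in\mathbb R^{2r}$. Since $Y_i^+$ vanishes on $H_i$ and $U_i^T$ vanishes on $H_i^\perp$, we have $\|T_i\|_2\le\sqrt2$. Moreover $T_ix_l^{(i)}=e_l$, the primed part of $T_iv$ is zero for $v\in H_i$, and the primed part of $-T_iD_ix_l^{(i)}$ is $e'_l$.

Now take the rounding $\widehat F=\big(\bigotimes_i(I+uD_i)\big)F$, and let $G$ be the corresponding correction. Expand the product, with $D_i$ acting in mode $i$. By (3.3) and $\|X-\widehat F-G\|<\varepsilon$,
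$$\Big\|G-(X-F)+u\sum_iD_iX\Big\|\le\varepsilon+3d\varepsilon+2^du^2(\sqrt r+3)\le2^{d+3}\sqrt r\,\varepsilon.$$
The map $\Pi\bigotimes_iT_i$ has norm at most $2^{d/2}$. It annihilates $X-F$ and sends $-u\sum_iD_iX$ to $u\sum_l\lambda_lW_l$.

Finally, multiplying any one term of $G$ by $1+u$ or by $1-u$ is a rounding. Each term therefore has norm at most $\varepsilon/u$. Applying $\bigotimes_iT_i$ and scaling by $2^{-d/2}u/\varepsilon$ gives terms of norm at most one, and (3.2) follows. ∎

### 3.2. Eliminating terms

Fix a solution of (3.2) with $R\le dr$, and put
$$\Gamma=r+1,\qquad K=d\,\Gamma^{d+2}.$$
We call the indices $l$ *blocks* and the indices $j$ *terms*. Terms are eliminated in rounds, and round $i$ uses mode $i$.

Before round $i$ we have a set $A$ of remaining blocks, a set $J$ of remaining terms, and test vectors $f_l^{(k)}\in\mathbb R^{2r}$ for $l\in A$ and $k<i$. They satisfy:

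- **(a)** $\langle f_l^{(k)},e_l\rangle=1$;
- **(b)** $|\langle f_l^{(k)},w_j^{(k)}\rangle|\le\Gamma$ for all $j\in J$;
- **(c)** for each $j\notin J$ there is $k<i$ such that $\langle f_l^{(k)},w_j^{(k)}\rangle=0$ for all $l\in A$.

Initially $J=\{1,\dots,R\}$. Deleting blocks from $A$ preserves these properties. For $k>i$ we use $f_l^{(k)}=e_l$. A mode $k\ne i$ is *diagonal* if $\langle f_l^{(k)},e_{l'}\rangle=0$ for all distinct $l,l'\in A$. In particular, mode $d$ is diagonal when $i<d$.

The next lemma eliminates $s$ terms while giving large test vectors to only $s$ blocks.

**Lemma 3.2.** *Suppose that some mode $k\ne i$ is diagonal. Let $B\subseteq A$ have $s\ge1$ elements, and let $0<h\le1$ satisfy*
$$\sigma_l\ge Kh,\qquad\delta\prod_{k<i}\|f_l^{(k)}\|\le h\qquad(l\in B). \tag{3.4}$$
*Then there are sets $S\subseteq J$ and $Q\subseteq A$, both of size $s$, and vectors $f_l^{(i)}$ for $l\in A$, such that (a)–(c) hold for round $i+1$ with $J\setminus S$ in place of $J$. These vectors satisfy*
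$$\|f_l^{(i)}\|\le\Gamma/h\quad(l\in Q),\qquad\|f_l^{(i)}\|\le\Gamma\quad(l\notin Q).$$
*If $B=A$, then $Q=A$ and mode $i$ becomes diagonal.*

*Proof.* Define matrices $Y\in\mathbb R^{B\times J}$ and $Z\in\mathbb R^{J\times B}$ by
$$Y_{lj}=\langle e'_l,w_j^{(i)}\rangle,\qquad Z_{jl}=\prod_{k\ne i}\langle f_l^{(k)},w_j^{(k)}\rangle.$$
For $l,l'\in B$, test (3.2) against the rank-one tensor with $e'_l$ in mode $i$ and $f_{l'}^{(k)}$ in every other mode $k$. This tensor is fixed by $\Pi$, and by (c) the terms outside $J$ contribute nothing. Its inner product with the target in (3.2) is $\sigma_l\prod_{k\ne i}\langle f_{l'}^{(k)},e_l\rangle$. By (a), the diagonal mode, and (3.4),
$$YZ=\operatorname{diag}(\sigma_l)_{l\in B}+\Delta,\qquad|\Delta_{ll'}|\le h.$$
Thus the smallest singular value of $YZ$ is at least $(K-s)h$, and $Y$ has rank $s$.

Choose $s$ columns $S$ that maximize $|\det Y_S|$. By Cramer's rule, $\Theta=Y_S^{-1}Y$ has entries in $[-1,1]$. Since $Y_S^{-1}=\Theta Z(YZ)^{-1}$, property (b) gives
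$$\|Y_S^{-1}\|_2\le\frac{Rs\,\Gamma^{d-1}}{(K-s)h}\le\frac1{\sqrt s\,h}, \tag{3.5}$$
where we used $K-s\ge dr^3\Gamma^{d-1}$.

For $l\in A$ let $q_l=(\langle e_l,w_j^{(i)}\rangle)_{j\in S}\in[-1,1]^s$. Among these vectors choose a basis of their span with maximum volume, indexed by $Q_0$. Enlarge $Q_0$ to a set $Q\subseteq A$ of size $s$.

For $l\notin Q$, Cramer's rule gives $q_l=\sum_{l'\in Q_0}\gamma_{ll'}q_{l'}$ with $|\gamma_{ll'}|\le1$. Set
$$f_l^{(i)}=e_l-\sum_{l'\in Q_0}\gamma_{ll'}e_{l'}.$$
This vector satisfies (a) and is orthogonal to $w_j^{(i)}$ for $j\in S$. Its norm is at most $\Gamma$, which also gives (b).

For $l\in Q$, set
$$f_l^{(i)}=e_l-\sum_{l'\in B}(q_l^TY_S^{-1})_{l'}\,e'_{l'}.$$
By (3.5) its norm is at most $1+1/h\le\Gamma/h$. Its inner product with $w_j^{(i)}$ is $\langle e_l,w_j^{(i)}\rangle-(q_l^T\Theta)_j$. This vanishes for $j\in S$, and has modulus at most $1+s\le\Gamma$ for $j\in J$. The unprimed part of $f_l^{(i)}$ is $e_l$, which gives (a) and the last assertion. ∎

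We say that the blocks in $Q$ are *charged* in this round. They need not belong to $B$. We will treat large blocks first, so that each charge costs a block no more than a round at its own scale would.

**Proposition 3.3.** *Suppose that (3.2) holds with $R\le dr$ and $0<\theta:=\Gamma^d\delta\le1$. Let $m_1,\dots,m_r\in\{0,\dots,d\}$ satisfy $\sigma_l\ge K\theta^{1/m_l}$ whenever $m_l\ge1$. Let $\mathcal M$ be the set of distinct nonzero values of the $m_l$. Then*
$$\sum_{l=1}^rm_l\le R+\Big\lfloor\frac R{d-1}\Big\rfloor\sum_{m\in\mathcal M}m. \tag{3.6}$$
*If $\mathcal M$ has one element, then $\sum_lm_l\le R$.*

*Proof.* Start with $A=\{l:m_l\ge1\}$ and let $s_0=\lfloor R/(d-1)\rfloor$. A block $l$ is deleted as soon as it has been charged $m_l$ times. Go through $m\in\mathcal M$ in decreasing order, and do the following.

1. While $B=\{l\in A:m_l=m\}$ has more than $s_0$ elements, apply Lemma 3.2 with this $B$ and $h=\theta^{1/m}$.
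2. Discard the at most $s_0$ blocks left in $B$.

We check that the lemma applies. A block $l\in B$ has been charged at most $m-1$ times. Each charge had a parameter $\theta^{1/m'}$ with $m'\ge m$, and this parameter is at least $h$. Therefore
$$\delta\prod_{k<i}\|f_l^{(k)}\|\le\delta\,\Gamma^dh^{1-m}=h,$$
and (3.4) holds. Mode $d$ is diagonal in rounds $1,\dots,d-1$. Completing all these rounds would eliminate at least $(d-1)(s_0+1)>R$ terms, so the process ends earlier.

The number of charges equals the number of eliminated terms, which is at most $R$. Every block that was not discarded received $m_l$ charges. For the discarded blocks, the $m_l$ sum to at most $s_0\sum_{m\in\mathcal M}m$. This proves (3.6).

If $\mathcal M=\{m\}$, we instead perform $m$ rounds with $B=A$ and $h=\theta^{1/m}$. Condition (3.4) holds as before. Every processed mode is diagonal, so round $d$ is also allowed. These rounds eliminate $m|A|$ terms. ∎

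### 3.3. Rank analysis

We can now bound the rank of any correction.

**Theorem 3.4.** *Assume (1.2), (3.1), $u^2\le\varepsilon\le u$, and $\eta(R)<\varepsilon$. Put $C=(r+1)^{7d}$ and $N_p=N(C\varepsilon u^{1/p-2})$. For all integers $0=p_0<p_1<\dots<p_k\le d$,*
$$\sum_{j=1}^k(p_j-p_{j-1})N_{p_j}\le R+\Big\lfloor\frac R{d-1}\Big\rfloor\sum_{j=1}^kp_j. \tag{3.7}$$
*Moreover,*
$$R\ge\tfrac17\Phi(C\varepsilon),\qquad R\ge\min\{\Phi(C\varepsilon),\,d-1\},\qquad R\ge\max_{p\le d}\,pN_p. \tag{3.8}$$

*Proof.* All claims are trivial if $R>dr$, so let $R\le dr$. Lemma 3.1 gives (3.2) with $\theta=c'u$, where $c'=2^{d+3}\sqrt r\,\Gamma^d$. Since $\Gamma\ge2$ and $d\ge3$,
$$2^{d/2}Kc'\le\Gamma^{(9d+11)/2}\le C.$$
If $\theta>1$, then $Cu>1$ and every $N_p$ is zero. Otherwise, $l\le N_p$ implies
$$\sigma_l\ge2^{-d/2}Cu^{1/p}\ge K\theta^{1/p}.$$
Let $m_l$ be the largest $p_j$ with $j\ge1$ and $l\le N_{p_j}$, or zero if there is none. Then (3.6) gives (3.7).

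Take for the $p_j$ the powers of two up to $d$. Rounding an integer down to a power of two loses at most half of it, so the left side of (3.7) is at least $\Phi(C\varepsilon)/2$. The right side is at most $7R/2$, because $\sum_jp_j\le2d-1\le\frac52(d-1)$. This is the first bound in (3.8).

The second follows from $p_j=j$, since the floor vanishes for $R<d-1$. The third is the last assertion of Proposition 3.3. ∎

Theorems 2.1 and 3.4 show that $\Phi$ gives the necessary rank within a factor $7$, for every singular value distribution. The accuracies in the two theorems differ by a factor that is independent of $u$ and $n$, and polynomial in $r$ for fixed $d$.

## 4. Application to two singular value distributions

In the following two cases the factor $7$ can be removed.

### 4.1. Singular values independent of the precision

**Corollary 4.1.** *Fix $X$ and $R_0$ satisfying (1.2) and (3.1). Let $R<dr$ and $m=\lfloor R/r\rfloor$. As $u\to0$,*
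$$\eta(R)=\Theta\big(u^{2-1/(m+1)}\big),\qquad\text{whereas}\qquad\eta(dr)=O(u^2).$$

*Proof.* We have $\Phi(u^{2-1/(m+1)})\le mr$ and $\Phi(u^2)\le dr$, so Theorem 2.1 gives the upper bounds.

Let $\varepsilon=\lambda_ru^{2-1/(m+1)}/(2C)$, which lies in $[u^2,u]$ for small $u$. Then $N_{m+1}=r$. If $\eta(R)<\varepsilon$, the last bound in (3.8) gives $R\ge(m+1)r$, a contradiction. ∎

With the budget $R=2r$ of [1], the best guarantee is thus $u^{5/3}$. Accuracy $u^2$ requires exactly $dr$ terms, and the exponent improves only when $R$ reaches a multiple of $r$.

### 4.2. Exponentially decaying singular values

Rapid decay is one of the two situations that [1] identifies as favorable to refinement. Let
$$L=\ln(1/u),\qquad\lambda_l=e^{1-l},\qquad r=R_0=\lceil2L\rceil.$$
For this distribution, the bound [1, (2.23)] on the rank of the first correction is about $3L$, independently of $d$.

**Corollary 4.2.** *For this distribution, assume (1.2) and (3.1), fix $d$, and let $u\to0$. The error $\eta(R)\le u^{2-o(1)}$ is attained with*
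$$R\le\Big(1+\frac12+\dots+\frac1d\Big)L+d.$$
*It requires $R\ge(\gamma_d-o(1))L$, where $\gamma_d$ depends only on $d$ and $\gamma_d/\ln d\to1$ as $d\to\infty$.*

*Proof.* The upper bound is Theorem 2.1, since $\Phi(u^2)=\sum_p\lceil L/p\rceil$ and $r=u^{-o(1)}$.

For the lower bound, apply Theorem 3.4 with $\varepsilon=2\max\{\eta(R),u^2\}$. As $C=u^{-o(1)}$, we have $N_p=(1/p-o(1))L$. Thus (3.7) gives the claim with
$$\gamma_d=\max_{0=p_0<\dots<p_k\le d}\ \frac{\sum_j(p_j-p_{j-1})/p_j}{1+\sum_jp_j/(d-1)}\ \le\ 1+\ln d.$$
Fix an integer $q\ge1$ and take $p_j=j^q$ for $j\le k=\lfloor d^{1/(q+2)}\rfloor$. Then $\sum_jp_j\le k^{q+1}=o(d)$, and the numerator is
$$\sum_{j\le k}\big(1-(1-1/j)^q\big)=\frac q{q+2}\ln d+O_q(1).$$
Letting $d\to\infty$ and then $q\to\infty$ completes the proof. ∎

Exponential decay therefore reduces the overhead from $d$ to $\ln d$, but no constant multiple of the numerical rank suffices for all orders.

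## 5. Role of the rounding model

An algorithm could search for floating-point factors whose rounding errors are unusually favorable. We now show that this improves the exponent but still does not make rank $2r$ sufficient.

Let $\mathbb F$ be the binary floating-point numbers with $t$ significant bits and unbounded exponent, and let $u=2^{-t}$. Let $X$ be a sum of $r$ rank-one terms whose factor matrices $Z_i\in\mathbb R^{n\times r}$ have independent entries, uniform on $[1+u,2-u]$. Round these entries to nearest and write $Z_i=U_i+uY_i$. Let $\widehat F$ have factor matrices $U_i$, and let $E=X-\widehat F$.

The entries of $U_i$ are uniform on $\mathbb F\cap(1,2)$, those of $Y_i$ are uniform on $[-1,1]$, and all are independent. Let $\mathcal G$ be the set of tensors
$$\sum_{j=1}^{2r}c_j\,v_j^{(1)}\otimes\dots\otimes v_j^{(d)},\qquad c_j\in\mathbb R,\quad v_j^{(i)}\in\mathbb F^n.$$
The upper bound below exploits the freedom to rescale factors before rounding them, as Gribonval, Mary, and Riccietti [7] do for rank-one matrices.

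**Theorem 5.1.** *Fix $d\ge3$ and $r\ge1$. Let $t\to\infty$ with $n\ge7r^2t$. There are constants $c_-,c_+>0$, depending only on $d$ and $r$, such that with probability tending to one,*
$$c_-u^{4/5}\le\inf_{G\in\mathcal G}\frac{\|E-G\|}{\|E\|}\le c_+u^{4/5}.$$

*Proof.* We divide the norm of $\mathbb R^n$ by $\sqrt n$ and scale tensor norms accordingly. Constants depend only on $d$ and $r$. With probability tending to one, the following hold for some constant $\tau>0$:

- **(i)** the Gram matrix of each $[U_i\ Y_i]$ has eigenvalues between two positive constants;
- **(ii)** for every unit $a\in\mathbb R^r$, at most $n/(8r)$ entries of $U_1a$ have modulus below $\tau$.

Property (i) follows from Chebyshev's inequality. For (ii), note that for a fixed unit vector $a$, an entry of $U_1a$ has modulus below $2\tau$ with probability $O(\tau+u)$. Choose $\tau$ so that this is at most $1/(16r)$, and apply Chebyshev's inequality on a finite net of the sphere with mesh $\tau/(2\sqrt r)$.

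Let $W$ be the image of $\sum_lW_l$ under $\bigotimes_i[U_i\ Y_i]$. Then $E/u=W+O(u)$, and $\|W\|=\Theta(1)$ by (i). It therefore suffices to prove the bounds for $W$.

*Upper bound.* Let $\varphi=u^{4/5}$, $h=\sqrt\varphi$, and $\gamma=(1+\sqrt5)/2$. Any $Q$ consecutive multiples of $\gamma$ are $O(1/Q)$-dense modulo one, as follows from its Fibonacci convergents. Take $Q=\lceil\varphi/u\rceil$. For corresponding entries $x$ of $U_i$ and $y$ of $Y_i$, we can then find $a,b\in4u\mathbb Z$ with
$$\gamma b=x-hy+O(\varphi),\qquad a=\gamma b+2hy+O(u^2/\varphi).$$
Both lie in $[-4,4]$, hence in $\mathbb F$. Since $u^2/\varphi=h\varphi$, we have $a=x'+hy'$ and $\gamma b=x'-hy'$ with $x'=x+O(\varphi)$ and $y'=y+O(\varphi)$. Collecting these entries into vectors, the central difference formula gives
$$\frac1{2h}\sum_{l=1}^r\Big(\bigotimes_ia_l^{(i)}-\gamma^d\bigotimes_ib_l^{(i)}\Big)=W+O(\varphi+h^2)=W+O(\varphi).$$

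*Structure of a good approximation.* Now let $\varphi=cu^{4/5}$, where $c\le1$ will be chosen at the end. The constants below do not depend on $c$. Suppose that $G\in\mathcal G$ satisfies $\|W-G\|\le\varphi$. Let $V\in\mathbb F^{n\times2r}$ be its first factor matrix, and write $U=U_1$ and $Y=Y_1$.

By (i), the first unfolding of $W$ has the same range as $[U\ Y]$ and has $2r$ singular values of order one. Hence $V$ has full rank, and
$$\text{the ranges of }V\text{ and }[U\ Y]\text{ are at distance }O(\varphi). \tag{5.1}$$

Apply $[U_i\ Y_i]^+$ in every mode $i$, and let $\widetilde V_i$ be the resulting square factor matrices of $G$. Contract modes $4,\dots,d$ with $\sum_le_l$, and mode $3$ with either $\sum_le_l$ or $\sum_le'_l$. For some diagonal matrices $D$ and $D'$ we obtain
$$\widetilde V_1D\widetilde V_2^T=\begin{bmatrix}0&I\\I&0\end{bmatrix}+O(\varphi),\qquad\widetilde V_1D'\widetilde V_2^T=\begin{bmatrix}I&0\\0&0\end{bmatrix}+O(\varphi).$$
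The first matrix is invertible, so
$$\widetilde V_1D'D^{-1}\widetilde V_1^{-1}=\begin{bmatrix}0&I\\0&0\end{bmatrix}+O(\varphi).$$
The square of this matrix is $O(\varphi)$, so its eigenvalues are $O(\sqrt\varphi)$. The columns of $\widetilde V_1$ are its eigenvectors, and their primed parts therefore have relative size $O(\sqrt\varphi)$.

Scale the columns of $V$ by powers of two so that their norms lie in $[1,2)$. Together with (5.1), this gives
$$V=UA+O(\sqrt\varphi),\qquad[U\ Y]=VB+O(\varphi), \tag{5.2}$$
for some matrices $A$ and $B$, where the columns of $A\in\mathbb R^{r\times2r}$ have norms of order one. We may round the entries of $A$ to multiples of $u$.

*Counting.* By Markov's inequality, (5.2) holds entrywise, with larger constants, on all but $n/4$ rows. By (ii), after removing at most $n/4$ more rows, all remaining entries of $V$ have modulus between two positive constants. They then lie on a fixed grid of spacing $\Theta(u)$. Let $S$ be a set of $k=\lceil n/2\rceil$ remaining rows, and let $V_S$ be the restriction of $V$ to them.

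There are at most $2^n$ choices of $S$ and $O(u^{-2r^2})$ choices of $A$. Each row of $V_S$ is bounded and lies within $O(\sqrt\varphi)$ of the row space of $A$, which has dimension at most $r$. This region is covered by $O(\varphi^{-r/2})$ cubes of side $\sqrt\varphi$ in $\mathbb R^{2r}$. Each row thus has $O(\varphi^{r/2}u^{-2r})$ possible values.

Fix $S$ and $V_S$. On $S$, each of the $2r$ columns of $[U\ Y]$ must lie within $O(\varphi)$, in the maximum norm, of a vector of maximum norm at most $3$ in the range of $V_S$. The set of such vectors has a $\varphi$-net of size $O(\varphi^{-2r})$. For any choice of $2r$ net points, each of the $2rk$ independent entries is close enough with probability $O(\varphi)$, since $\varphi\ge u$ for large $t$.

By the union bound, the probability that (i) and (ii) hold and such a $G$ exists is at most
$$C_1\,2^nu^{-6r^2}\big(C_2\,\varphi^{5r/2}u^{-2r}\big)^k=C_1\,2^nu^{-6r^2}\big(C_2\,c^{5r/2}\big)^k.$$
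Choose $c$ so that $C_2c^{5r/2}\le1/16$. The bound is then at most $C_12^{-n}u^{-6r^2}\le C_1u^{r^2}$, which tends to zero. ∎

The residual $E$ has CP rank at most $2r$, yet no kernel returning $2r$ terms with floating-point factors satisfies the stability assumption [1, (2.1)] on it at a tolerance of order $u$. Starting from the rounded factors, the best such correction leaves a relative error of order $u^{9/5}$ in $X$.

## 6. Conclusion

In the CP format, a low precision correction of twice the rank does not double the number of correct digits. For orthonormal incoherent factors and worst-case rounding, the rank needed to do so in one step is governed by $\sum_{p\le d}N(u^{1/p})$. It equals $dr$ for a fixed tensor, and is asymptotic to $N(u)\ln d$ under exponential decay.

The growth with $d$ is the price of using a single step. In the notation of Theorem 2.1, with $\mu=\lambda$, the two-term correction $-\frac12\lambda\sqrt u\,\big(P(\sqrt u)-P(-\sqrt u)\big)$ has truncation error $O(u^2)$. Up to $O(u^2)$, its rounding error is a tensor of the form (1.1) with norm $O(u^{3/2})$. A second central difference, with weights $O(u)$, removes it. Two steps of rank $2r$ therefore reach $O(u^2)$ for every fixed $d$ and $r$, at the cost of one more high precision residual.

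Two questions remain open. We do not know the best constant that can replace $7$ in (3.8) for general singular values. Our other constants are also too large to give numerical predictions at half precision, and it would be useful to reduce them.

## References

[1] M. Baboulin, O. Kaya, T. Mary, and M. Robeyns, *Mixed precision iterative refinement for low-rank matrix and tensor approximations*, preprint, version of May 19, 2025.

[2] G. Beylkin and M. J. Mohlenkamp, *Algorithms for numerical analysis in high dimensions*, SIAM J. Sci. Comput., 26 (2005), pp. 2133–2159.

[3] D. Bini, G. Lotti, and F. Romani, *Approximate solutions for the bilinear form computational problem*, SIAM J. Comput., 9 (1980), pp. 692–697.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[5] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

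[6] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001), pp. 47–51.

[7] R. Gribonval, T. Mary, and E. Riccietti, *Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations*, preprint, 2023.

[8] W. Hackbusch, *Minimal divergence for border rank-2 tensor approximation*, Linear Multilinear Algebra, 70 (2022).

[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second ed., SIAM, 2002.

[10] M. Liu, *Precision complexity of algebraic computation: From border rank to quantization and dropout*, arXiv:2612.21447, 2026.

[11] Z. Yang, J. Shan, and Z. Zhang, *Hardware-efficient mixed-precision CP tensor decomposition*, arXiv:2209.04003, 2022.
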